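# A phase transition for least squares in smooth threshold autoregressions with many lags and a small threshold effect

Claude

*Autonomous unpublished manuscript*

We consider a smooth threshold autoregression with Gaussian innovations and a probit transition, whose threshold variable combines $q$ lags. The threshold effect shrinks and $q$ grows with the sample size $T$, at rates that allow $q$ to be almost $T^{1/3}$. When the transition width is comparable to the estimation error of the threshold direction, least squares has a discontinuous phase transition. Above an explicit critical sample size, it asymptotically overestimates the norm of the threshold coefficients by less than 6%. Below it, the ratio of the estimated to the true norm diverges. The direction adaptive lasso, tuned to imitate the oracle estimator, has the same transition when a positive fraction of the lags is active. A logarithmic penalty on the norm, with no tuning constant, removes the transition. The resulting estimator of the direction attains the exact local minimax constant, also when the true threshold is abrupt.

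Keywords and phrases: Smooth threshold AR model, Growing dimension, Phase transition, Direction adaptive lasso, Local minimax bound.

## 1. INTRODUCTION

The threshold autoregressive (TAR) model of Tong and Lim (1980) switches between linear regimes, and the smooth threshold autoregressive (STAR) model of Chan and Tong (1986) makes the switch gradual. To let the data choose the threshold variable, Jiang and Xia (2011) considered

$$y_t=x_t^\top a+(x_t^\top b)\,\Phi(\theta_0+\vartheta^\top s_t)+\varepsilon_t ,\tag{1}$$

where $x_t=(1,y_{t-1},\dots,y_{t-p})^\top$, the vector $s_t$ contains $q$ candidate lags, and $\Phi$ is the standard normal distribution function. The direction of $\vartheta$ defines the threshold variable. Its norm sets the sharpness of the transition, and an infinite norm gives a TAR model.

Jiang and Xia penalized the direction and left the norm free. They proved oracle properties for fixed $q$ and fixed parameters. However, sharpness is known to be hard to estimate even with one threshold lag (Teräsvirta, 1994; van Dijk, Teräsvirta and Franses, 2002). Fixed-dimensional theory does not say how many observations are needed before the fitted norm can be trusted, or how a free norm affects the fitted direction.

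In this paper, we answer both questions for Gaussian innovations, a growing number of lags and a shrinking threshold effect. The precise conditions are (A1)–(A4) below. The answers depend on one number $k$, which is proportional to the signal carried by the observations in the transition zone, per candidate lag.

For $0<k<k_c\approx27.15$, least squares collapses: the fitted transition is infinitely sharper than the true one. For $k>k_c$, the fitted norm is almost correct. Under the conditions of Section 3, penalizing the direction only replaces $q$ by the number of active lags. Penalizing the logarithm of the norm removes the collapse for every finite $k$ and estimates the direction optimally.

For abrupt thresholds in fixed dimension, the shrinking-effect framework was developed by Hansen (2000), and linear threshold variables were studied by Seo and Linton (2007) and Lee et al. (2021). Mukherjee, Banerjee and Ritov (2021) obtained rates in growing dimension for independent data. Matsumoto and Mazumdar (2025) obtained nearly optimal rates in logistic regression at every sharpness. Rates cannot detect our transition, because the direction error has the same order on both sides of it.

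The closest phenomenon is the divergence of the logistic maximum likelihood estimator when the data become separable (Candès and Sur, 2020; Sur and Candès, 2019). That problem is convex, and $q$ is proportional to $T$. Here $q/T\to0$, and the estimator jumps between two competing minima of a nonconvex criterion. Barbier et al. (2019) found exact Bayes errors for independent designs with $q$ proportional to $T$. Our lower bound is a counterpart for dependent data and a vanishing transition width.

The proofs combine a martingale version of the soft-maximum Lindeberg method (Chatterjee, 2005) with known formulas for spherical spin glasses. The idea of analyzing a field with isotropic increments sphere by sphere goes back at least to Fyodorov and Sommers (2007) and Klimovsky (2012).

Section 2 treats least squares, and Section 3 treats the direction adaptive lasso. Section 4 introduces the norm penalty and establishes its optimality. Section 5 evaluates the limits numerically. All proofs are in the Appendix.

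## 2. THE CONDITIONAL LEAST SQUARES ESTIMATOR

Let $s_t=(y_{t-j})_{j\in I}$ with $|I|=q$. Put $m=\max(p,\max I)$ and $Y_t=(y_{t-1},\dots,y_{t-m})^\top$. We observe $y_{1-m},\dots,y_T$. True values carry the superscript 0.

Let $\mu$ be the stationary law of $Y_t$ in the linear model $y_t=x_t^\top a^0+\varepsilon_t$, and let $\Sigma$ be the covariance matrix of $s_t$ under $\mu$. Write $\|\cdot\|$ for the Euclidean norm and $|\vartheta|_\Sigma=(\vartheta^\top\Sigma\vartheta)^{1/2}$. Define the width, direction and location by

$$c=1/|\vartheta|_\Sigma,\qquad e=c\vartheta,\qquad \tau=-c\theta_0 .$$

The transition function is then $G=\Phi\{(e^\top s_t-\tau)/c\}$. We include the TAR case $c=0$ as a pointwise limit.

The parameter space $\Theta$ consists of the $\eta=(a,b,e,\tau,c)$ with

$$\|a\|,\ \|b\|\le B,\qquad |\tau|,\ c\le B\|e\|,$$

where $B$ is a constant. The last two restrictions read $|\theta_0|\le B\|\vartheta\|$ and $\|\vartheta\|\ge1/B$, so they do not involve $\Sigma$. Since $(a+b,-b,-e,-\tau,c)$ describes the same model as $\eta$, we always use a representative with $e^\top\Sigma e^0\ge0$.

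We assume the following, where $\varphi$ is the standard normal density.

**(A1)** The $\varepsilon_t$, $t\ge1$, are independent $N(0,\sigma^2)$ and independent of the initial values. The initial values are bounded by $\log T$ with probability tending to one. The quantities $p,\sigma,a^0$ are fixed, with $a_0^0=0$, $\sum_{j=1}^p|a_j^0|<1$ and $\|a^0\|<B$. The other parameters may depend on $T$.

**(A2)** We have $b^0=\delta b^*$ with $\delta>0$ and $\|b^*\|=1$, and $\limsup|\tau^0|/\|e^0\|<B$. The quantity
$$\nu=\varphi(\tau^0)\,E_\mu\{(x_t^\top b^*)^2\mid s_t^\top e^0=\tau^0\}$$
is bounded away from zero.

**(A3)** We have $q/\log T\to\infty$ and, for some $\epsilon>0$,
$$m\delta=O(T^{-\epsilon}),\qquad \ell:=\frac{\sqrt\pi\,\sigma^2q}{T\delta^2\nu}=O(T^{-\epsilon}).$$

**(A4)** $c^0/\ell\to k\in[0,\infty)$.

Condition (A2) says that the two regimes differ at the threshold. The length $\ell$ will be the order of the direction error. Condition (A3) holds, for example, if $\delta=T^{-1/3}$ and $m=q$ is any positive power of $T$ below $T^{1/3}$.

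The least squares estimator $\eta^{LS}$ minimizes over $\Theta$

$$Q_T(\eta)=\sum_{t=1}^T\big\{y_t-x_t^\top a-(x_t^\top b)\,\Phi\big((e^\top s_t-\tau)/c\big)\big\}^2 .$$

Throughout, a minimizer means any estimator within $o_P(q)$ of the infimum. For $r,v\ge0$, put $\mathcal E(0,0)=0$ and

$$\mathcal E(r,v)=\begin{cases}r/\sqrt{2v},& r^2\le2v^2,\\ 3^{3/4}(r^2+v^2)^{1/4}-2\sqrt v,& r^2>2v^2,\end{cases}$$

$$\Psi_k(r,v)=2\mathcal E(r,v)+v+k-\sqrt{2(r^2+v^2+k^2)} .\tag{2}$$

Here $r$ stands for the direction error and $v$ for the fitted width, both in units of $\ell$.

**Theorem 2.1.** *Under (A1)–(A4),*
$$\frac{Q_T(\eta^0)-Q_T(\eta^{LS})}{q\sigma^2}\to_P D(k):=\max_{r,v\ge0}\Psi_k(r,v).$$
*There is a universal constant $k_c\in[27,27.3]$ with the following properties.*

1. *If $k<k_c$, then*
$$c^{LS}/\ell\to_P0,\qquad |e^{LS}-e^0|_\Sigma/\ell\to_P r_k,$$
*where $r_k$ is the positive root of $2r^3=3\sqrt3\,(r^2+k^2)$. In particular, $\|\vartheta^{LS}\|/\|\vartheta^0\|\to_P\infty$ when $0<k<k_c$.*

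2. *If $k>k_c$, let $z$ be the unique root in $(1,2]$ of*
$$k=\frac{z^2}{z-1}\sqrt{z^2+(z-1)^2},\tag{3}$$
*and let $v_k=z^2/(z-1)$. Then*
$$c^{LS}/\ell\to_P v_k,\qquad |e^{LS}-e^0|_\Sigma/\ell\to_P z\sqrt{2v_k},$$
*and $\|\vartheta^{LS}\|/\|\vartheta^0\|\to_P k/v_k\in(1,1.06)$.*

**Remark 2.2.** Numerically $k_c\approx27.15$. The critical sample size is therefore
$$T\approx48.1\,\frac{\sigma^2\,q\,|\vartheta^0|_\Sigma}{\delta^2\nu}.$$

**Remark 2.3.** Formula (2) explains the jump. With $r^2+v^2$ fixed, smoothing an abrupt fit to a small width $v$ gains $v$ in approximation but loses $4\sqrt v$ in fitted noise. The best abrupt fit is thus always a local optimum of the limiting criterion. Below $k_c$ it is the global one.

## 3. THE DIRECTION ADAPTIVE LASSO ESTIMATOR

Let $\tilde\vartheta=e/\|e\|$, with components $\tilde\theta_j$. The estimator $\eta^{DAL}$ of Jiang and Xia (2011) minimizes

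$$Q_T(\eta)+\lambda_T\sum_{j\in I}\tilde w_j|\tilde\theta_j|,\qquad \tilde w_j=|\tilde\theta_j^{LS}|^{-\gamma},$$

for a fixed $\gamma>0$. Let $K=\{j:\tilde\theta^0_j\ne0\}$, $\bar K=I\setminus K$ and $\underline\theta=\min_{j\in K}|\tilde\theta_j^0|$.

**Theorem 3.1.** *Suppose that (A1)–(A4) hold, that $|K|/q\to\alpha\in(0,1]$, and that*
$$\frac{\lambda_T\,\ell}{\sqrt q\,\underline\theta^{\gamma}}\to0,\qquad\frac{\lambda_T\,\ell^{1-\gamma}}{q}\to\infty.\tag{4}$$
*Then parts 1 and 2 of Theorem 2.1 hold for $\eta^{DAL}$, with $(\ell,k)$ replaced by $(\alpha\ell,k/\alpha)$. In particular, its norm is inflated by a diverging factor if $0<k<\alpha k_c$.*

Condition (4) makes the penalty negligible on the active lags and dominant on the others. It can be met whenever $(\underline\theta/\ell)^\gamma/\sqrt q\to\infty$. Thus even ideal tuning does not prevent the collapse.

## 4. THE NORM PENALIZED ESTIMATOR

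We propose the estimator $\eta^{NP}$ that minimizes over $\Theta$

$$Q_T(\eta)+q\sigma^2\log\|\vartheta\| .\tag{5}$$

The motivation is that the information about each direction orthogonal to $\vartheta$ is proportional to $1/\|\vartheta\|$. The penalty is therefore the leading part of the Jeffreys-prior penalty used by Firth (1993). Put

$$v^*=1+\sqrt{1+k^2},\qquad r^*=\sqrt{2v^*}.$$

**Theorem 4.1.** *Under (A1)–(A4),*
$$c^{NP}/\ell\to_P v^*,\qquad |e^{NP}-e^0|_\Sigma/\ell\to_P r^* .$$
*If $k>0$, then $\{c^{NP}(c^{NP}-2\ell)\}^{1/2}/c^0\to_P1$. These limits remain valid if $\sigma^2$ in (5) is replaced by a consistent estimator.*

The last limit gives an explicit correction of the fitted width on both sides of $k_c$.

We next show that $r^*$ cannot be improved. Let $\mathcal H_M$ be the set of parameters obtained from $\eta^0$ by replacing $e^0$ with a direction $e$ such that $|e-e^0|_\Sigma\le M\ell$.

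**Theorem 4.2.** *Assume (A1)–(A4), with nonrandom initial values. For every $r<r^*$ there is an $M<\infty$ such that every sequence of estimators $\check e$ satisfies*
$$\inf_{\eta\in\mathcal H_M}P_\eta\big(|\check e-e|_\Sigma\le r\ell\big)\to0 .$$
*For every $r>r^*$ and every $M$, the same infimum tends to one when $\check e=e^{NP}$.*

The lower bound applies even to estimators that know $a,b,\tau,c$ and $\sigma$. The penalty in (5) uses neither $k$ nor $\ell$.

## 5. NUMERICAL VALUES

Table 1 evaluates the limits in Theorems 2.1 and 4.1. Just below $k_c$, the squared direction error of least squares is more than three times the optimal value. The classical count of one degree of freedom per threshold lag, $D(k)\approx1$, is accurate above $k_c$. Below $k_c$ it can be wrong by a factor of five.

Table 1. Limits for the LS and NP estimators, with direction errors in units of $\ell$

| $k$ | $D(k)$ | LS norm ratio | LS error | NP error |
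|---|---|---|---|---|
| 0 | 3.67 | – | 2.60 | 2.00 |
| $3\sqrt3$ | 5.20 | $\infty$ | 5.20 | 3.55 |
| 15 | 3.94 | $\infty$ | 9.32 | 5.66 |
| 27 | 1.06 | $\infty$ | 13.30 | 7.49 |
| 28 | 1.02 | 1.041 | 7.63 | 7.62 |
| 100 | 1.01 | 1.010 | 14.21 | 14.21 |

These are asymptotic results for global minimizers. They do not cover fixed threshold effects, non-Gaussian innovations or the cost of computation. They also leave open which branch least squares selects when $k=k_c$.

## APPENDIX A. PROOFS

We take $\sigma=1$, which only affects constants, and condition on initial values bounded by $\log T$. We use the following conventions.

- The letter $C$ denotes constants, and $T$ is large.
- A term is $o_*(1)$ if it is uniformly $O(T^{-\epsilon'})$ for some $\epsilon'>0$. Such terms absorb powers of $\log T$.
- A term is *negligible* if it is smaller than every power of $1/T$.
- "W.h.p." means with probability tending to one.

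By passing to subsequences, we may assume that bounded scalar parameters converge. Put $n=m+\lceil\log^2T\rceil$. Then $n\delta=o_*(1)$ and $q/T\asymp\delta^2\ell$.

Let $f_\eta$ be the regression function at $\eta$ minus the true one. Define

$$L_T(\eta)=\frac{Q_T(\eta^0)-Q_T(\eta)}q=\frac1q\sum_t\{2\varepsilon_tf_\eta(Y_t)-f_\eta(Y_t)^2\},$$

$$\Delta_1=\|(a-a^0,b-b^0)\|,\qquad \Delta_2=|e-e^0|_\Sigma+|\tau-\tau^0|+c,\qquad H=\frac{T\Delta_1^2}q+\frac{\Delta_2}\ell .$$

### A.1 Local coordinates

Under $\mu$, the covariance matrix of $Y$ has eigenvalues in $[1/C,C]$, because the spectral density is bounded above and below. Let $Z=s^\top e^0$ and write

$$x^\top b^*=\chi(Z-\tau^0)+J,\qquad J=\chi_0+\chi_1Z_1+\chi_2Z_2 .$$

Here $Z,Z_1,Z_2$ are independent standard normal, $Z_1$ is a linear form in $s$, and $Z_2$ is independent of $s$. Thus $\nu=\varphi(\tau^0)EJ^2$. Let $\tilde E(\cdot)=E(J^2\,\cdot)/EJ^2$.

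Complete $(Z,Z_1)$ to an orthonormal basis $(Z,Z_1,\zeta)$ of the linear forms in $s$. If $e^\top\Sigma e^0>0$, the transition function has the form

$$G_\omega=\Phi\Big(\frac{Z-\tau^0-\ell A}{\ell v}\Big),\qquad A=h_0+h_1Z_1+u^\top\zeta,$$

with $\omega=(h,u,v)\in\mathbb R^2\times\mathbb R^{q-2}\times[0,\infty)$. The true value is $\omega^0=(0,0,c^0/\ell)$. The quantities $\Delta_2$ and $\ell\|\omega\|$ are comparable when either is small. For bounded $\omega$,

$$|e-e^0|_\Sigma/\ell=(h_1^2+\|u\|^2)^{1/2}+O(\ell),\qquad c/\ell=v\{1+O(\ell)\}.$$

Define a squared Hilbert distance by

$$\begin{aligned}d(\omega,\omega')&=\sqrt\pi\,\tilde E\int\Big\{\Phi\Big(\frac{w-A}v\Big)-\Phi\Big(\frac{w-A'}{v'}\Big)\Big\}^2dw\\&=\sqrt\pi\,\tilde E\Big|h_0-h_0'+(h_1-h_1')Z_1+N\sqrt{\|u-u'\|^2+v^2+v'^2}\Big|-v-v',\end{aligned}\tag{6}$$

where $N$ is an independent standard normal variable. The second line follows from the identity
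$$\int(F_U-F_V)^2=E|U-V|-\tfrac12E|U-U'|-\tfrac12E|V-V'|,$$
in which $U',V'$ are copies of $U,V$ and all four are independent. For $h=h'$, (6) becomes

$$d(\omega,\omega')=\sqrt{2(\|u-u'\|^2+v^2+v'^2)}-v-v'.\tag{7}$$

For $h\ne h'$, $d$ is strictly larger than this expression. Moreover,

$$d(\omega,\omega')\le C\|\omega-\omega'\|,\qquad d(\omega,\omega^0)\ge\|\omega\|/C-C.\tag{8}$$

The first bound follows from the triangle inequality. For the second, Jensen's inequality shows that the expectation term in (6), with $\omega'=\omega^0$, is at least $\max\{\sqrt{2(\|u\|^2+v^2)},\|h\|/C\}$.

We also have

$$T\mu\{(x^\top b^0)^2(G_\omega-G_{\omega'})^2\}=q\big[d(\omega,\omega')+O\{\ell(\|\omega\|+\|\omega'\|)^2\}\big],\tag{9}$$

$$\mu(\|x\|^2|G_\omega-G^0|)\le C\ell(1+\|\omega\|).\tag{10}$$

To prove (9), integrate first over $Z=\tau^0+\ell w$. The weight $\varphi(\tau^0+\ell w)(J+\chi\ell w)^2$ differs from $\varphi(\tau^0)J^2$ by at most $C(1+J^2)\ell|w|$. Now use
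$$\int|w|\,\big|\Phi\{(w-A)/v\}-1_{w>0}\big|\,dw=\tfrac12(A^2+v^2)$$
and $T\delta^2\nu\ell=\sqrt\pi q$. The same integration gives (10), since $\int|G_\omega-G^0|\,dZ\le\ell(|A|+v)+c^0$.

**Lemma A.1.** *On $\Theta$, $\;T\mu(f_\eta^2)/q\ge H/C-C$.*

*Proof.* Write $f_\eta=f_1+f_2$, where
$$f_1=x^\top(a-a^0)+x^\top(b-b^0)G,\qquad f_2=x^\top b^0(G-G^0).$$
These are functions of $p+2$ linear forms, which can be realized on a fixed standard Gaussian space $\mathbb R^{p+2}$. Along any sequence of parameters, a subsequence of the forms and of $(\tau,c,\tau^0,b^*)$ converges. The corresponding functions then converge in $L^2$.

First, $\mu(f_1^2)\ge\Delta_1^2/C$. Otherwise a limit would satisfy $x^\top\bar a+x^\top\bar b\,G=0$ with $(\bar a,\bar b)\neq0$. But $G$ vanishes faster than any power along an open set of rays. This forces $\bar a=0$, and then $\bar b=0$.

Suppose that $\Delta_2\le\epsilon_0$, for a small constant $\epsilon_0$. By (8) and (9), $T\mu(f_2^2)/q\ge\Delta_2/(C\ell)-C$. By (10), $T|\mu(f_1f_2)|/q\le C\sqrt{\epsilon_0}(1+H)$. This proves the claim in this case.

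For $\Delta_2>\epsilon_0$, it suffices to show that $\mu(f_\eta^2)\ge(\Delta_1+\delta)^2/C$. Otherwise, dividing by $\Delta_1+\delta$ and taking a limit as $T\to\infty$ gives
$$x^\top\bar a+x^\top\bar b\,G=\bar\delta\,x^\top b^*\,1_{Z>\tau^0}\quad\text{a.e.},\qquad(\bar a,\bar b,\bar\delta)\ne0 .$$
The case $\bar\delta=0$ was excluded above. If $\bar\delta>0$, then by (A2) the right side jumps at almost every point of the hyperplane $Z=\tau^0$. The left side does not, since $G$ is either continuous or jumps on a different hyperplane. □

### A.2 Dependence and localization

The event $\mathcal A=\{\max_{t\le T}|\varepsilon_t|\le\log T\}$ has a complement of negligible probability. Let $\mathcal B=[-C_0\log T,C_0\log T]^m$. By (A1), we can choose $C_0\ge1$ so that both the true and the linear recursion stay in $\mathcal B$ as long as the innovations are bounded by $\log T$. Let $\mathcal F_t$ be the history up to time $t$.

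**Lemma A.2.** *Let $0\le g\le1$.*

1. *For $t>n$, on the event $Y_{t-n+1}\in\mathcal B$, we have $E\{g(Y_t)\mid\mathcal F_{t-n}\}=\{1+o_*(1)\}\mu(g)$ up to a negligible term.*
2. *For $\lambda\ge1$, the probability that $\mathcal A$ occurs and*
$$T\mu(g)/4-Cn\lambda\le\sum_tg(Y_t)\le4T\mu(g)+Cn\lambda$$
*fails is at most $2ne^{-\lambda}$.*

*Proof.* Compare the conditional laws of the next $n$ observations under the true and the linear recursion. Paths that leave $\mathcal B$ have negligible probability under both. On the remaining paths, the log density ratio is $O(n\delta\log^2T)=o_*(1)$.

The linear recursion is a stable Gaussian Markov chain in dimension $p$. After $n-m-1$ steps, its law is negligibly far from stationarity in total variation. This proves part 1.

For part 2, split the times $t>n$ into residue classes modulo $n$. Put $\bar g_t=E\{g(Y_t)\mid\mathcal F_{t-n}\}$. Since $e^g\le1+2g$ and $e^{-g}\le1-g/2$, both $\exp\sum\{g(Y_t)-2\bar g_t\}$ and $\exp\sum\{\bar g_t/2-g(Y_t)\}$ are supermartingales along each class. Apply Markov's inequality and part 1, and add over the classes. □

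**Lemma A.3.** *Take a nonrandom partition of a subset of $\Theta$ into $e^{O(q\log T)}$ cells of diameter $O(T^{-10})$, with representatives $\eta_i$. W.h.p., for all $i$ and all $\eta$ in cell $i$,*
$$|L_T(\eta)-L_T(\eta_i)|\le o_*(1)\{1+H(\eta_i)\}.\tag{11}$$
*Moreover, w.h.p. $L_T\le C\log T-H/C$ on $\Theta$.*

*Proof.* Work on $\mathcal A$. Throughout cell $i$, $|f_\eta|$ is bounded on $\mathcal B$ by $B_i=C\{\Delta_1(\eta_i)+\delta\}\log T$. This bound satisfies $B_i\le C\log T$ and $B_i^2\le C\delta^2\{1+H(\eta_i)\}\log^2T$.

Both partial derivatives of $\Phi(w/c)$ are bounded by $C/|w|$. Hence $|f_\eta-f_{\eta_i}|\le T^{-6}$ on $\mathcal B$ outside the slab $|e_i^\top s-\tau_i|\le T^{-2}$. This slab has $\mu$-measure at most $T^{-2}$. By Lemma A.2 and a union bound, w.h.p. every slab is visited at most $Cnq\log T$ times. Each visit contributes at most $CB_i\log T$ to $q|L_T(\eta)-L_T(\eta_i)|$. This proves (11).

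Now partition all of $\Theta$. The variable $\exp\{\frac12\sum\varepsilon_tf(Y_t)-\frac18\sum f(Y_t)^2\}$ has mean one. So w.h.p., for all $i$,
$$qL_T(\eta_i)\le Cq\log T-\tfrac12\sum_t f_{\eta_i}(Y_t)^2 .$$
Lemma A.2, applied to $f_{\eta_i}^21_{\mathcal B}/B_i^2$, bounds the last sum below by $T\mu(f_{\eta_i}^2)/4-o_*(1)\,q\{1+H(\eta_i)\}$. Lemma A.1 and (11) complete the proof. □

Define the *local region* by $T\Delta_1^2/q\le C_1\log T$ and $\|\omega\|\le C_1\log T$. It is contained in $\Theta$. For large $C_1$, Lemma A.3 shows that w.h.p.

$$L_T\le-\log T-H/C\quad\text{outside the local region.}\tag{12}$$

### A.3 Gaussian comparison

Let $W$ be a continuous centered Gaussian field with $W(\omega^0)=0$ and $E\{W(\omega)-W(\omega')\}^2=d(\omega,\omega')$. Set
$$\mathbb L(\omega)=2q^{-1/2}W(\omega)-d(\omega,\omega^0).$$
By (8) and Dudley's entropy bound, for $0<\epsilon_1\le2M$,

$$E\sup_{\substack{\|\omega\|,\|\omega'\|\le M\\ \|\omega-\omega'\|\le\epsilon_1}}q^{-1/2}|W(\omega)-W(\omega')|\le C\sqrt{\epsilon_1\log(4M/\epsilon_1)}.\tag{13}$$

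Decompose
$$f_\eta=\{x^\top(a-a^0)+x^\top(b-b^0)G^0\}+x^\top b^0(G-G^0)+x^\top(b-b^0)(G-G^0).$$
The first term lies in a subspace of $L^2(\mu)$ of dimension $2p+2$. Let $\sqrt{q/T}\,\varsigma_\eta$ be its coordinates in an orthonormal basis. With $N_0$ an independent standard normal vector, put
$$\Gamma(\eta)=\sqrt q\,\{W(\omega)+\varsigma_\eta^\top N_0\}.$$
In the local region, (10) shows that the squared norm of the third term is $o_*(1)q/T$. The same holds for the inner product of any first term with any second term. Hence, by (9),

$$E\{\Gamma(\eta)-\Gamma(\eta')\}^2=T\mu\{(f_\eta-f_{\eta'})^2\}+o_*(1)\,q=O(q\log T).\tag{14}$$

**Lemma A.4.** *Take finitely many nonrandom points $\eta_i$ in the local region, weights $p_i>0$, and $1/2\le\beta\le\log^2T$. Let $F(w)=\beta^{-1}\log\sum_ip_ie^{\beta w_i}$ and $\Gamma_i=\Gamma(\eta_i)$. Then*
$$F\big((qL_T(\eta_i))_i\big)=E\,F\big((2\Gamma_i-E\Gamma_i^2)_i\big)+o_P(q).$$

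*Proof.* Put $f_i=f_{\eta_i}1_{\mathcal B}$, so that $|f_i|\le C\delta\log T$. Let $\gamma_1,\dots,\gamma_T$ be independent copies of $(\Gamma_i/\sqrt T)_i$, independent of the data. Define
$$X_{ti}=2\varepsilon_tf_i(Y_t)-f_i(Y_t)^2,\qquad X'_{ti}=2\gamma_{ti}-E\gamma_{ti}^2,\qquad U_t=\sum_{j<t}X_j+\sum_{j>t}X'_j .$$
On $\mathcal A$ we have $\sum_tX_{ti}=qL_T(\eta_i)$.

Let $\langle\cdot\rangle$ denote the average under the probabilities $\pi_i\propto p_ie^{\beta U_{ti}}$. For a vector $X$, put $S=F(U_t+X)-F(U_t)=\beta^{-1}\log\langle e^{\beta X}\rangle$. Taylor's formula and Jensen's inequality give
$$\Big|S-\langle X\rangle-\frac\beta4\sum_{i,j}\pi_i\pi_j(X_i-X_j)^2\Big|\le C\beta^2\langle|X|^3e^{2\beta|X|}\rangle,\qquad S^2\le\langle X^2e^{2\beta|X|}\rangle .$$

Fix a real $\lambda$ and put $R_t=e^{\mathrm i\lambda F(U_t)/q}$. Integrating out $\varepsilon_t$, we obtain

$$\begin{aligned}Ee^{\mathrm i\lambda F(U_t+X_t)/q}={}&ER_t+\frac{\mathrm i\lambda}qE\Big[R_t\sum_{i,j}\pi_i\pi_j\{\beta(f_i-f_j)^2-f_i^2\}(Y_t)\Big]\\&+O\big(q^{-1}o_*(1)+q^{-2}\big)\,E\langle f(Y_t)^2\rangle .\end{aligned}\tag{15}$$

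The same expansion holds for $X_t'$, with the second moments of $\gamma_t$ in place of the squares.

Let $t>n$. On $\mathcal A$, deleting $X_{t-n+1},\dots,X_{t-1}$ from $U_t$ changes each coordinate by $O(n\delta\log^2T)$. It therefore multiplies every $R_t\pi_i\pi_j$, and every $\pi_i$, by $1+o_*(1)$. After the deletion, these factors depend only on $\mathcal F_{t-n}$ and the $\gamma_j$.

Apply Lemma A.2(1) separately to the nonnegative functions $f_i^2$ and $(f_i-f_j)^2$. It gives $E\langle f(Y_t)^2\rangle=O(q\log T/T)$. It also allows us to replace these functions in the bracket of (15) by their $\mu$-means, with error $o_*(1)q/T$.

By (14), the expansions for $X_t$ and $X_t'$ therefore differ by $T^{-1}\{o_*(1)+O(\log T/q)\}$. The first $n$ differences sum to $o_*(1)$, by the bound on $|f_i|$. Telescoping shows that the characteristic functions of $F(\sum X_t)/q$ and $F(\sum X_t')/q$ differ by $o(1)$. The latter variable has variance $O(\log T/q)$, by the Gaussian Poincaré inequality. The lemma follows. □

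Let $\bar L_T(\omega)$ be the supremum of $L_T$ over the $(a,b)$ allowed in the local region. For nonrandom nonempty sets $A_T\subset\{\|\omega\|\le C_1\log T\}$ and a constant $\lambda\ge0$,

$$\sup_{A_T}\{\bar L_T(\omega)+\lambda\|\omega\|\}=E\sup_{A_T}\{\mathbb L(\omega)+\lambda\|\omega\|\}+o_P(1).\tag{16}$$

To see this, use (11) and (13) to pass to a product net that contains $(a^0,b^0)$. Take $p_i=1$ and $\beta=\log^2T$, so that $F$ is within $O(q/\log T)$ of the maximum. Finally, the maximum of $2q^{-1/2}\varsigma^\top N_0-\|\varsigma\|^2$ over the net lies in $[0,\|N_0\|^2/q]$.

Let $S_j=\sup_{\|\omega\|\le2^j}q^{-1/2}|W|$. By (13) and Gaussian concentration, $ES_j^4\le C4^j$. By (8), for small $\lambda>0$,
$$E\sup\{\mathbb L+\lambda\|\omega\|\}\le C+\sum_{j\ge0}E(2S_j-2^j/C)_+\le C.$$
Together with (12) and (16), this shows that w.h.p.

$$L_T\le C-\Delta_2/(C\ell)\quad\text{on }\Theta.\tag{17}$$

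### A.4 The Gaussian field on spheres

We use two published formulas. Let $\xi(\rho)=\sum_{j\ge1}\xi_j\rho^j$ have nonnegative coefficients and radius of convergence greater than one. Let $V$ be a centered Gaussian field on the unit sphere of $\mathbb R^N$ with covariance $\xi(u^\top u')$. Put $\mathcal P(\phi)=\xi'(0)\phi(0)+\int_0^1\xi''\phi$. As $N\to\infty$,

$$N^{-1/2}E\max V\to\frac12\min_\phi\Big\{\mathcal P(\phi)+\int_0^1\frac{d\rho}{\phi}\Big\},\tag{18}$$

$$N^{-1}E\log\int e^{\sqrt NV(u)}du\to\frac12\min_\phi\Big\{\mathcal P(\phi)+\int_0^1\Big(\frac1\phi-\frac1{1-\rho}\Big)d\rho\Big\}.\tag{19}$$

In (18), $\phi$ ranges over the continuous, nonnegative, nonincreasing, concave functions on $[0,1]$. See Jagannath and Tobasco (2017, Theorem 1.3 and (1.2.3)) and Chen and Sen (2017).

In (19), $du$ is the uniform probability, and $\phi(\rho)=\int_\rho^1\mathsf m(w)\,dw$ for a distribution function $\mathsf m$ on $[0,1]$. This is the Crisanti–Sommers formula, proved by Talagrand (2006) and Chen (2013), in the form (1.0.1) of Jagannath and Tobasco. By rotation, the linear term of $\xi$ is equivalent to their external field, with squared strength $\xi'(0)$.

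**Lemma A.5.** *In $L^1$, uniformly on compact sets of $(h,r,v)$,*
$$\max_{\|u\|=r}q^{-1/2}W(h,u,v)\to\mathcal E(r,v).$$

*Proof.* By (13) and Gaussian concentration, it suffices to treat the expectation at a fixed point with $r,v>0$. By (7), the field on this sphere has the same increments as $V$ with

$$\xi(\rho)=\sqrt{r^2+v^2}-\sqrt{r^2(1-\rho)+v^2}.\tag{20}$$

We evaluate (18) directly; the two cases are those of Propositions 1 and 2 of Chen and Sen (2017). The ratio $\xi'(\rho)/\rho$ decreases up to $\rho_0=2(r^2+v^2)/(3r^2)$, where $\rho_0\xi''(\rho_0)=\xi'(\rho_0)$.

Let $\psi\equiv\xi'(1)$ if $\rho_0\ge1$, and let $\psi(\rho)=\xi''(\max(\rho,\rho_0))$ otherwise. Then $\int_0^\rho\psi\le\xi'(\rho)$, with equality for $\rho\ge\min(\rho_0,1)$. Integration by parts gives $\mathcal P(\phi)\ge\int\psi\phi$ for nonincreasing $\phi$. So the limit in (18) is at least $\int\sqrt\psi$.

Equality holds at $\phi=\psi^{-1/2}$, which is nonincreasing and concave. Direct integration gives $\int_0^1\sqrt\psi=\mathcal E(r,v)$. □

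### A.5 Proofs of the theorems

**Proof of Theorem 2.1.** *Step 1: reduction to $\Psi_k$.* By (16) and Lemma A.5, the supremum of $\bar L_T$ over any compact set of values of $(h,\|u\|,v)$ converges to the maximum over that set of the continuous function
$$2\mathcal E(\|u\|,v)-\lim d(\omega,\omega^0).$$
By (7), this function equals $\Psi_k(\|u\|,v)$ when $h=0$ and is strictly smaller otherwise. With (12) and (17), we obtain $\sup_\Theta L_T\to_PD(k)$.

Suppose that $\Psi_k$ has a unique maximizer $P_k$. Then for each $\epsilon_1>0$ there is an $\epsilon_2>0$ such that, w.h.p.,

$$L_T(\eta)\le D(k)-\epsilon_2\quad\text{whenever}\quad\big\|(|e-e^0|_\Sigma,\,c)/\ell-P_k\big\|\ge\epsilon_1 .\tag{21}$$

It remains to locate the maximizers.

*Step 2: the two branches.* On the axis $v=0$, differentiation shows that the unique maximizer is $r_k$.

Along a circle $r^2+v^2=R^2$, in the region $r^2>2v^2$, the function $\Psi_k$ equals a constant plus $v-4\sqrt v$. This is strictly convex in $v$. Also, $\Psi_k$ is continuously differentiable for $v>0$ and increasing in $r$ at $r=0$. A maximizer with $v>0$ is therefore a stationary point with $0<r^2\le2v^2$.

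Put $z=r/\sqrt{2v}$. The stationarity equations are

$$\sqrt{2(r^2+v^2+k^2)}=2vz,\qquad 1-\frac zv-\frac1z=0.\tag{22}$$

They give $v=z^2/(z-1)$ and (3), and the condition $r^2\le2v^2$ becomes $1<z\le2$. At such a point,

$$\Psi_k=2z-\frac{2z^3}{2z-1+\sqrt{2z^2-2z+1}}\le2z-\frac{z^3}{2z-1}\le z.\tag{23}$$

The logarithmic derivative of the right side of (3), multiplied by $z-1$, is $2-2/z-z/(2z^2-2z+1)$, which is increasing. So the right side of (3) first decreases from infinity and then increases to $4\sqrt5$ at $z=2$. At $z=1.05$ it is below 24. Hence, for $k\ge27$, the root of (3) is unique and below $1.05$. This also gives $1<k/v_k<1.06$.

*Step 3: there is only one switch.* Write $r=R\sqrt{1-w^2}$ and $v=Rw$. By homogeneity,
$$\Psi_k=\sqrt R\,\{2\mathcal E(\sqrt{1-w^2},w)+\sqrt R\,w\}+k-\sqrt{2(R^2+k^2)}.$$
Let $(R,w)$ and $(R',w')$ be maximizers for $k<k'$. Both radii are positive.

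The function $\sqrt{R^2+k'^2}-\sqrt{R^2+k^2}$ is strictly decreasing in $R$. Adding the two optimality inequalities therefore gives $R'\ge R$. Equality is impossible, since $(R,w)$ would then maximize both functions, whose radial derivatives differ.

If $w>0$, then $w$ is at least as good as $0$ at radius $R$. It is then strictly better than $0$ at radius $R'>R$, so $w'>0$.

Let $k_c$ be the infimum of those $k$ that have a maximizer with $v>0$. All maximizers have $v=0$ below $k_c$, and all have $v>0$ above it.

*Step 4: location of the switch.* We have $\Psi_{27}(13.3,0)>1.06$, while (23) bounds any stationary value by $1.05$. Hence $k_c\ge27$.

At $k=27.3$, we have $13.39<r_k<13.40$ and $\Psi_k(r_k,0)<0.99$. On the other hand,
$$\Psi_k\big(k\sqrt{2/(k-1)},\,k\big)=2k-2\sqrt{k(k-1)}>1 .$$
Hence $k_c\le27.3$. The maximizer is thus unique for $k\ne k_c$, and (21) applies. The statements about norms follow from $\|\vartheta\|=\|e\|/c$. □

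**Proof of Theorem 3.1.** By (17), $\|\tilde\vartheta^{LS}-\tilde\vartheta^0\|=O_P(\ell)$. Condition (4) implies $\underline\theta/\ell\to\infty$. Therefore $\max_K\tilde w_j=O_P(\underline\theta^{-\gamma})$ and $1/\min_{\bar K}\tilde w_j=O_P(\ell^\gamma)$.

Divide the penalty by $q$. By (4), its part on $K$ differs from the value at $\eta^0$ by at most $o_P(1)\Delta_2/\ell$, uniformly on $\Theta$. Its part on $\bar K$ is at least $M_T\|e_{\bar K}\|/\ell$, where $M_T\to_P\infty$. Comparing $\eta^{DAL}$ with $\eta^0$ and using (17), we get
$$\Delta_2(\eta^{DAL})=O_P(\ell),\qquad\|e^{DAL}_{\bar K}\|=o_P(\ell).$$
Comparing it with the least squares estimator that uses only the lags in $K$, we get

$$L_T(\eta^{DAL})\ge\sup_{e_{\bar K}=0}L_T-o_P(1).\tag{24}$$

By (12), $\eta^{DAL}$ lies in the local region w.h.p.

Choose nonrandom $\epsilon_T\to0$ such that $\|e_{\bar K}^{DAL}\|\le\epsilon_T\ell$ w.h.p. Let $A_T$ consist of the $\omega$ with $\|\omega\|\le M$ and $\|e_{\bar K}\|\le\epsilon_T\ell$ for which $(|e-e^0|_\Sigma,c)/\ell$ is at distance at least $2\epsilon_1$ from $\alpha P_{k/\alpha}$. Let $A_T'$ be its image when $e_{\bar K}$ is set to zero and $e$ is renormalized.

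This map moves $\omega$ by $o(1)$. By (13) and (16),
$$\sup_{A_T}\bar L_T\le\sup_{A_T'}\bar L_T+o_P(1).$$
Now apply (21) with $I=K$. It shows that, w.h.p., the right side is below $\sup_{e_{\bar K}=0}L_T$ by a fixed positive amount. By (24), the local coordinates of $\eta^{DAL}$ are w.h.p. not in $A_T$. Since $M$ and $\epsilon_1$ are arbitrary, the theorem follows. □

**Proof of Theorem 4.1.** Minimizing (5) amounts to maximizing
$$L_T+\log(c/\ell)-\log(\|e\|/\|e^0\|).$$
The last term is bounded on $\Theta$, and it is $o(1)$ for bounded $\omega$. By (17), $\Delta_2^{NP}/\ell$ and $\ell/c^{NP}$ are $O_P(1)$. This remains true if the penalty is multiplied by $1+o_P(1)$, which covers an estimated variance. As in Step 1 above, it suffices to show that $(r^*,v^*)$ is the unique maximizer of $\Psi_k+\log v$.

Along a circle, in the region $r^2>2v^2$, this function is a constant plus $v-4\sqrt v+\log v$. The derivative is $(1-v^{-1/2})^2$, so the function is strictly increasing in $v$. A maximizer is therefore a stationary point with $r^2\le2v^2$, that is, with $z^2\le v$.

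The first equation in (22) is unchanged, and the second becomes
$$(z-1)\Big(\frac1z-\frac1v\Big)=0.$$
The first equation gives $k^2=2vz^2(v-1)-v^2$, which forces $v>1$. Hence $z\le\sqrt v<v$, and so $z=1$. Thus $r^2=2v$ and $v(v-2)=k^2$, which proves all the claims. □

**Proof of Theorem 4.2.** Every sequence of parameters in $\mathcal H_M$ satisfies (A1)–(A4), with $\ell$ changed by a factor $1+o(1)$. The upper bound therefore follows from Theorem 4.1.

For the lower bound, we compute the posterior mass at each distance from the truth, in the spirit of Franz and Parisi (1995).

*Step 1: a prior.* Define $e(u)$ by
$$s^\top e(u)=\frac{Z-\ell u^\top\zeta}{(1+\ell^2\|u\|^2)^{1/2}},$$
and keep the other parameters at their values in $\eta^0$. For bounded $u$, the local coordinates are $(0,u,c^0/\ell)+O(\ell)$. Also, $|e(u)-e(u')|_\Sigma/\ell=\|u-u'\|+O(\ell)$.

Draw the true $u^0$ from the centered Gaussian law with independent coordinates of variance $M_1^2/q$, conditioned on $\|u^0\|\le M:=3M_1$. Here $M_1\ge2r^*$ is a large constant. W.h.p. $\|u^0\|\le2M_1$. Fix any sequence of such values. On the ball $\|u-u^0\|\le2r^*$, the prior density varies by a factor of at most $e^{Cq/M_1}$.

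Center $L_T$ at this true value, so that the likelihood ratio is $e^{qL_T/2}$. Let $\mathcal Z(r')$ be its integral over $\|u-u^0\|\le\sqrt2r'$, divided by the volume of the unit ball.

Lemma A.2, (11) and the proof of Lemma A.4 apply under this true value. By (7) and (9), the Gaussian field is merely translated in $u$. Apply Lemma A.4 with $\beta=1/2$ and with cell volumes as weights. Splitting the ball into thin shells and using (13), we obtain

$$q^{-1}\log\mathcal Z(r')\to_P\sup_{0<w\le r'}\{\log(\sqrt2w)-\Lambda(w)+\mathsf F(w)\}.\tag{25}$$

Here $\Lambda(w)=\sqrt{w^2+k^2}-k$, and $\mathsf F(w)$ is the limit (19) for
$$\xi(\rho)=\sqrt{2w^2+k^2}-\sqrt{2w^2(1-\rho)+k^2}.$$
By (13), this limit is continuous in $(w,k)$ and extends to $k=0$. We may therefore assume $k>0$ in the next step.

*Step 2: the exponent.* In (19), take $\mathsf m_*=1_{[1/2,1]}$, so that $\phi_*=\min(1/2,1-\rho)$. This gives $\mathsf F(w)\le\{\Lambda(w)+1-\log2\}/2$. The expression in braces in (25) is thus at most
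$$\Xi(w)=\log w-\tfrac12\Lambda(w)+\tfrac12 .$$
The function $\Xi$ is strictly increasing on $(0,r^*]$, because $r^*$ solves $w^2=2\sqrt{w^2+k^2}$.

We claim that equality holds at $w=r^*$. There $\xi'(1/2)=2$. Put $g(\rho)=\xi'(\rho)-\int_0^\rho\phi_*^{-2}$, so that
$$g(\rho)=\begin{cases}\xi'(\rho)-4\rho,&\rho\le1/2,\\ \xi'(\rho)-1/(1-\rho),&\rho\ge1/2.\end{cases}$$
The function $\xi'(\rho)/\rho$ decreases on $(0,1/2]$, and $(1-\rho)\xi'(\rho)$ decreases on $[0,1]$. Hence $g\ge0$ below $1/2$ and $g\le0$ above it.

By convexity of $1/\phi$, the expression in braces in (19) at any $\mathsf m$ exceeds its value at $\mathsf m_*$ by at least $\int_0^1g\,(\mathsf m-\mathsf m_*)\ge0$. This proves the claim.

*Step 3: conclusion.* Fix $r<r''<r'<r^*$. The posterior mass of $\|u-u^0\|\le\sqrt2r'$ is at most
$$e^{Cq/M_1}\frac{\mathcal Z(r')}{\mathcal Z(r^*)}\le\exp\big[q\{C/M_1+\Xi(r')-\Xi(r^*)+o_P(1)\}\big].$$
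For large $M_1$, this tends to zero in probability.

Given the data, the true value is itself a posterior draw. So two independent posterior draws w.h.p. satisfy $|e(u)-e(u')|_\Sigma>\sqrt2r''\ell$.

For any $j$ points in a Hilbert ball of radius $r\ell$, the squared pairwise distances sum to at most $j^2r^2\ell^2$. Fix $j$ with $(j-1)r''^2>jr^2$. Then $j$ points with the above separation cannot all lie in such a ball.

Let $\Pi$ be the posterior probability that $|\check e-e(u)|_\Sigma\le r\ell$. We have shown that $E\Pi^j\to0$, and hence $E\Pi\to0$. The infimum in the theorem is at most $E\Pi$. This completes the proof. □
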